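# STRICT COMPLEMENTARITY AND THE WORST-CASE COMPLEXITY OF THE SQUARED SMOOTHING NEWTON METHOD IN NONDEGENERATE SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Sun proved that the squared smoothing Newton method for semidefinite programming converges quadratically under primal and dual constraint nondegeneracy, without strict complementarity. We show that this result cannot be made locally uniform in the data, even with a linear rate. For every $k\ge1$ and every admissible choice of the method's parameters, we construct a primal and dual nondegenerate problem of order $30k+24$ and a starting point with the following property. For every small $\tau$, some perturbation of the cost matrix of size $O(\sqrt\tau)$ forces $\Omega(\log^k(1/\tau))$ iterations, in exact arithmetic, to reach residual $\tau$. The Newton matrices have uniformly bounded inverses throughout.

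Conversely, let $d$ be the nullity of $\overline X+\overline S$ at a nondegenerate solution. For all nearby right-hand sides and costs, and bounded starting points, the iteration count is $O(\log^d(1/\tau))$ if $d\ge1$, and $O(\log\log(1/\tau))$ if $d=0$. Our examples have $d=10k+8$, so the exponent is optimal up to a constant factor as $d$ grows.

**Key words.** Semidefinite programming, constraint nondegeneracy, strict complementarity, smoothing Newton method, lower bounds

**AMS subject classifications.** 90C22, 90C31, 90C60, 65K05

## 1. Introduction.

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$ with the Frobenius inner product, and let $\mathcal A$ map $\mathcal S^n$ linearly onto a Euclidean space. We consider the semidefinite programming (SDP) problem and its dual,

$$\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \max\{\langle b,y\rangle:\mathcal A^*y+S=C,\ S\succeq0\}.\tag{1.1}$$

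A feasible triple $\overline Z=(\overline X,\bar y,\overline S)$ with $\langle\overline X,\overline S\rangle=0$ is a Karush-Kuhn-Tucker (KKT) point. After taking orthogonal complements, the primal and dual constraint nondegeneracy conditions at $\overline Z$ read

$$\overline X(\mathcal A^*y)=0\ \Longrightarrow\ y=0,\qquad\quad \mathcal AH=0,\ \overline SH=0\ \Longrightarrow\ H=0\quad(H\in\mathcal S^n).\tag{1.2}$$

We call $\overline Z$ *nondegenerate* if both hold. Its *complementarity gap* is $d:=n-\operatorname{rank}(\overline X+\overline S)$, and strict complementarity means $d=0$.

Chan and Sun [3] showed that (1.2) is equivalent to strong regularity and to the nonsingularity of several generalized Jacobians. They deduced that the squared smoothing Newton method of [11, 12] converges quadratically at a nondegenerate point, whatever the value of $d$. Strong regularity persists, with a uniform modulus, under small changes of the data. This suggests the following question:

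*Does nondegeneracy make the method fast on all nearby problems, or only eventually fast on each of them?*

Related local convergence results without strict complementarity appear in [6, 7, 9], and the equivalences of [3] were extended to symmetric cones in [8]. Those convergence results concern a fixed problem. An $O(\sqrt n\log(1/\tau))$ bound was recently obtained for a different, path-following, smoothing method [4]. On the negative side, the undamped Newton-min method can cycle on linear complementarity problems [2], and one of its line search variants can need as many iterations as there are variables [5]. We know of no earlier superlogarithmic lower bound for the method of [3] on uniformly nondegenerate problems of fixed order.

Our first objective is to prove such a bound. For every $k$, Theorem 4.4 gives a nondegenerate problem near which the method needs $\Omega(\log^k(1/\tau))$ iterations to reach residual $\tau$. Hence no fixed power of $\log(1/\tau)$ bounds the iteration count, even with a constant depending arbitrarily on the order and on bounds for the data, the starting point and the inverse Newton matrices. The proof makes the line search execute $k$ nested loops. Each loop is driven by a three-cycle of the kind found in [2]. Nesting geometric time scales, at the cost of a few dimensions per level, is an idea used by Asarin and Maler [1] for systems with piecewise constant derivatives.

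Our second objective is to show that nothing essentially worse can happen. Theorem 5.3 gives a locally uniform bound $O(\log^d(1/\tau))$ for $d\ge1$. Thus the complementarity gap, which has no effect on the asymptotic order, governs the worst case.

Section 2 recalls the method and collects uniform estimates. Section 3 constructs the nested loops, and Section 4 realizes them in an SDP problem. Section 5 proves the upper bound, and Section 6 concludes.

## 2. The Squared Smoothing Newton Method.

Put $\Psi(\varepsilon,A):=(\varepsilon^2I+A^2)^{1/2}$. For $w=(\varepsilon,Z)=(\varepsilon,X,y,S)$, let

$$E(w):=\Big(\varepsilon,\ \ C-\mathcal A^*y-S,\ \ \mathcal AX-b,\ \ \tfrac12\big[X+S-\Psi(\varepsilon,X-S)\big]\Big).$$

Define $F$ by $E(0,Z)=(0,F(Z))$. Its zeros are the KKT points. Product spaces carry the Euclidean norm, and matrices acting on vectors carry the operator norm.

**Algorithm I** ([3, Section 4]). Fix $\bar\varepsilon>0$, $r,\delta\in(0,1)$ and $\sigma\in(0,1/2)$ with $\vartheta:=r\bar\varepsilon<1$. Start from $w^0=(\bar\varepsilon,Z^0)$. At an iterate $w$ with residual $e:=\|E(w)\|$, solve

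$$E(w)+E'(w)\Delta w=(\varepsilon^+,0,0,0),\qquad\varepsilon^+:=\vartheta\min\{1,e^2\}.$$

Move to $w+t\Delta w$, where $t$ is the largest number in $\{1,\delta,\delta^2,\dots\}$ such that

$$\|E(w+t\Delta w)\|^2\le[1-2\sigma(1-\vartheta)t]\,e^2.\tag{2.1}$$

The method is well defined because $E'(w)$ is nonsingular for $\varepsilon>0$ when $\mathcal A$ is onto [12]. We call $w^+:=w+\Delta w$ the *Newton point*. The residuals $e_i$ decrease, and induction gives $0<\varepsilon^+\le\min\{\varepsilon,\vartheta e\}$ at every iterate. We study

$$\operatorname{It}(\tau):=\min\{i:e_i\le\tau\}.$$

For $\varepsilon>0$, the derivative $Y=\Psi'(\varepsilon,A)(\varepsilon',H)$ solves

$$\Psi Y+Y\Psi=AH+HA+2\varepsilon\varepsilon'I.\tag{2.2}$$

In an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_a$ and $r_a:=(\varepsilon^2+\lambda_a^2)^{1/2}$, this says

$$Y_{ab}=\frac{(\lambda_a+\lambda_b)H_{ab}+2\varepsilon\varepsilon'I_{ab}}{r_a+r_b},\qquad\text{so}\qquad\|Y\|^2\le\|H\|^2+n(\varepsilon')^2.\tag{2.3}$$

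Thus $\Psi$ is Lipschitz continuous, and $\Psi'(\varepsilon,A)(0,\cdot)$ is self-adjoint with norm at most one. By homogeneity, $Y$ is also the value at $(\varepsilon',H)$ of the linearization of $\Psi$ at $(\varepsilon,A)$.

We use the following result, numbered as in the preprint version of [3].

**PROPOSITION 2.1** ([3, Theorem 3.11 and Proposition 4.2]). *If $\overline Z$ is a nondegenerate KKT point, then $F$ is a Lipschitz homeomorphism near $\overline Z$, and every limit of Jacobians $E'(w)$ as $w\to(0,\overline Z)$ is nonsingular.*

Changing $(b,C)$ adds a constant to $F$, and KKT sets are convex. Hence every nearby pair $(b',C')$ has a unique KKT point $Z^*$, which tends to $\overline Z$ as $(b',C')\to(b,C)$. Write $w^*:=(0,Z^*)$.

**LEMMA 2.2.** *Let $\overline Z$ be nondegenerate with gap $d$. Consider all runs with $Z^0$ in a given bounded set and $(b',C')$ sufficiently close to $(b,C)$.*

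(i) *The iterates are uniformly bounded. Any sequence of iterates, taken from possibly different runs, with $(b',C')\to(b,C)$ and $\varepsilon\to0$ converges to $(0,\overline Z)$.*

(ii) *Uniformly over the iterates, $\|E'(w)^{-1}\|=O(1)$, $\|w-w^*\|=O(e)$, and the $(d+1)$st smallest eigenvalue of $\Psi(\varepsilon,X-S)$ is bounded away from zero.*

*Proof.* Fix a small $c>0$. Solving the problem with data $(b'-c\mathcal AI,C'-cI)$ gives uniformly bounded $X^\circ,S^\circ\succeq cI$ that are feasible for $(b',C')$.

A Newton point satisfies the linear equations and
$$X^++S^+=\Psi'(\varepsilon,X-S)(\varepsilon^+,X^+-S^+).$$
So (2.3) gives $4\langle X^+,S^+\rangle\le n$. As in the analysis of infeasible interior point methods [13], we use $\langle X^+-X^\circ,S^+-S^\circ\rangle=0$ to obtain

$$\langle X^+,S^\circ\rangle+\langle X^\circ,S^+\rangle\le n/4+\langle X^\circ,S^\circ\rangle.$$

Each iterate is a convex combination of $w^0$ and Newton points. Hence $\langle X,S^\circ\rangle+\langle X^\circ,S\rangle$ is bounded above on the iterates. Also $X,S\succeq-e_0I$, since $\Psi(\varepsilon,A)\succeq\pm A$. Therefore $X$ and $S$ are bounded, and so is $y$.

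If $\varepsilon\to0$, then $e\to0$ because $\varepsilon^+\le\varepsilon$. Uniqueness of the KKT point now proves (i).

If a claim in (ii) failed, it would fail along a convergent sequence of iterates with $(b',C')\to(b,C)$. This is impossible if the limit has $\varepsilon>0$. Otherwise the limit is $(0,\overline Z)$, where Proposition 2.1 and the definition of $d$ apply. □

## 3. Nested Loops in a Piecewise Linear System.

For a vector $x$ with no zero entry, let $\operatorname{Sgn}(x)$ be the diagonal matrix of its signs. Define the *overshoot* of the step $tp$ from $x$ entrywise by

$$\operatorname{ov}(x,p,t):=\max\{0,-\operatorname{Sgn}(x)(x+tp)\}.$$

The ratio $\operatorname{ov}(x,p,t)/t$ is nondecreasing in $t>0$. We call coordinates *units*. Certain units, called *walls*, will cause the line search to reject steps that overshoot them substantially.

**PROPOSITION 3.1.** *Fix $k\ge1$ and $\delta\in(0,1)$, and let $N=5k+2$. There exist $\Lambda>1$, $c>0$, $u\in\mathbb R^N$, a set of walls, and $M\in\mathbb R^{N\times N}$ with $\|M\|<1$ and zero columns at the walls, such that the following holds. For every large integer $\ell$, put $\eta:=\Lambda^{-(4\ell-1)(k+1)}$. There is a trajectory*

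$$x^{i+1}=x^i+t_ip^i,\qquad p^i=M\operatorname{Sgn}(x^i)p^i+u,\qquad0\le i<J,\tag{3.1}$$

*with $J\ge\ell^k$ and $t_i\in\{\delta,\delta^2,\dots\}$ such that, uniformly in $i$ as $\ell\to\infty$:*

(a) *$\sum_it_i=O(\eta)$, $t_i/\eta^2\to\infty$, and $|x^i_\iota|/\eta^2\to\infty$ for each unit $\iota$. Moreover, $x^0/\eta$ converges to a vector with no zero entry.*

(b) *Every wall $\iota$ satisfies $\operatorname{ov}_\iota(x^i,p^i,t_i)=o(t_i)$.*

(c) *For each $i$, some wall $\iota$ satisfies $\operatorname{ov}_\iota(x^i,p^i,t)\ge ct$ for all $t\ge t_i/\delta$.*

*Proof.* **Step 1: the step lengths.** Let $\Lambda$ be a large fixed power of $1/\delta$, and put

$$\nu:=\Lambda^{-(4\ell-1)},\qquad\eta_j:=\nu^{2k+2-j},\qquad\mu_j:=\sqrt\nu\,\eta_j.$$

Then $\eta_{k+1}=\eta$ and $\eta^2=o(\mu_1)$.

We define lists of steps $R_j(\rho)$, called *loops of level $j$*. The list $R_0(\rho)$ is one step of length $\rho$. For $1\le j\le k$ and $\rho=\Lambda^{4l-1}\eta_j\le\eta$ with $l\ge\ell$, the list $R_j(\rho)$ begins with an *opening step* of length $\eta_j$. Then, for $h=\eta_j,\Lambda^4\eta_j,\dots,\rho/\Lambda^3$ in turn, it has a *period* with three phases:

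1. the list $R_{j-1}(h)$;
2. one step of length $\Lambda h$;
3. one step of length $\Lambda^3h$.

The whole schedule is a *preliminary step* of length $\eta$ followed by $R_k(\eta)$. Each loop of positive level has between $\ell$ and $k\ell$ periods, so $\ell^k\le J=O(\ell^k)$.

The last step of $R_j(\rho)$ has length $\rho$. If $j<k$, the next step has length $\Lambda\rho$, and we call it the *closing step* of that loop.

Since $\sum h=(\Lambda\rho-\eta_j)/(\Lambda^4-1)$, induction shows that $R_j(\rho)$ has total length $\kappa_j\rho+O(\eta_j)$, where

$$\kappa_0=1,\qquad\kappa_j=\frac{\Lambda(\kappa_{j-1}+\Lambda+\Lambda^3)}{\Lambda^4-1}\in[1,1+2\Lambda^{-2}].$$

Let $\chi_j^{\rm op},\chi_j^{\rm cl},\chi_j^1,\chi_j^2,\chi_j^3$ be the indicator sequences of the opening steps, closing steps and three phases of level $j$. Put $\chi_j:=\chi_j^{\rm op}+\chi_j^1+\chi_j^2+\chi_j^3$. Then

$$\chi_{j-1}=\chi_j^1,\qquad\chi^{\rm cl}_{j-1}=\chi_j^2,\qquad\chi_k^{\rm cl}=0.\tag{3.2}$$

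**Step 2: the motion of a unit.** A unit of level $j$ is specified by a rest value $\bar x\ne0$ and phase velocities $g_1,g_2,g_3$. Instead of the velocities, we may specify the numbers $c_1,c_2,c_3$ related to them bijectively by

$$c_2=c_1+\kappa_{j-1}g_1,\qquad c_3=c_2+\Lambda g_2,\qquad\Lambda^4c_1=c_3+\Lambda^3g_3.$$

The unit starts at $\bar x+\eta\operatorname{sgn}\bar x$ and moves to $\bar x$ in the preliminary step. Thereafter its velocity is

$$p=c_1(\chi_j^{\rm op}-\chi_j^{\rm cl})+g_1\chi_j^1+g_2\chi_j^2+g_3\chi_j^3.\tag{3.3}$$

Suppose first that phase 1 has length exactly $\kappa_{j-1}h$. Then the unit begins the three phases at $\bar x+c_1h$, $\bar x+c_2h$ and $\bar x+c_3h$. It ends the loop at $\bar x+\Lambda\rho c_1$, and the closing step returns it to $\bar x$. With the true lengths, these positions have an accumulated error $O(J\eta_{j-1})=o(\mu_j)$ over the entire schedule.

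**Step 3: the units.** Each level $j=1,\dots,k$ has a flag, a ring of three units, and a wall.

The *flag* has $\bar x=-\mu_j$ and $g_1=g_2=g_3=1$, so $0<c_1<1$. It is negative at the start of an opening step. It is positive at the start of all other steps of a loop and of the closing step.

The *ring* has rest vector $\mu_j(1,1,-1)$ and phase velocities

$$\pi^1=(11,-1,7),\qquad\pi^2=(-1,7,11),\qquad\pi^3=(7,11,-1).$$

These vectors are linearly independent. Put $D^1=\operatorname{Sgn}(\pi^3)$, $D^2=\operatorname{Sgn}(\pi^1)$, $D^3=\operatorname{Sgn}(\pi^2)$, and $\Omega(x_1,x_2,x_3):=-\frac23(x_3,x_1,x_2)$. Direct calculation gives

$$\pi^l-\Omega D^l\pi^l=\tfrac{19}3(1,1,1),\qquad l=1,2,3.\tag{3.4}$$

For the ring,
$$c_1=\pi^3/\Lambda+O(\Lambda^{-3}),\qquad c_2=\pi^1+O(\Lambda^{-1}),\qquad c_3=\Lambda\pi^2+O(1).$$
Every step of phase 1 starts within time $(2\Lambda^{-2}+o(1))h$ of the beginning of that phase, because the last step has length $h$. So, for large $\Lambda$, the ring has signs $D^l$ at the start of every step of phase $l$. It has signs $D^1$ at the start of opening and closing steps.

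Put $\varphi:=(1-\delta)/2$. The *wall* has $\bar x=-\eta_j+\mu_j$ and $(c_1,c_2,c_3)=(1,\Lambda^4/\varphi^2,\Lambda^4/\varphi)$. It changes sign only in opening and closing steps. The overshoots there are $O(\mu_j)$ and $O(\eta_j)$, respectively, which gives (b).

This wall satisfies (c) in an opening step, since it moves with unit speed and crosses zero by the end of the step. In phase $l=2,3$, it moves from $\bar x+c_lh$ to $\bar x+\varphi c_lh$. A step longer by the factor $1/\delta$ would end at $\bar x-\varphi c_lh/\delta+o(\mu_j)$, so (c) holds there too.

We add a second wall of level 1, with $\bar x=\mu_1$ and $(c_1,c_2,c_3)=(1,\varphi,1)$. It is always positive. It gives (c) in the remaining steps, namely the preliminary step and the phase 1 steps of level 1.

Finally, we add a *starter* with initial value $-\eta/2$ and constant velocity 1. There are now $5k+2$ units. At the start of each step, all have absolute value at least a constant times $\mu_1$. Thus (a), (b) and (c) hold.

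**Step 4: the matrix $M$.** Treat the units in groups, in this order: the starter, the flag and then the ring of each level $k,k-1,\dots,1$, and finally the walls. Call a sequence *available* if it is a linear combination of the constant 1 and the sequences $\operatorname{sgn}(x^i_\iota)p^i_\iota$ of units already treated, with coefficients independent of $\ell$.

For each group we find $M_0$ with $\|M_0\|<1$ such that $p-M_0\operatorname{Sgn}(x)p$ is available beforehand. Once the group is treated, its velocity $p$ is then available.

For the starter take $M_0=0$. It makes the indicator of the preliminary step available, and hence $\chi_k$. Signs and velocities in that step do not depend on $\ell$, so we may disregard it from now on.

Suppose that $\chi_j$ and $\chi_j^{\rm cl}$ are available. For the flag, take $M_0=(1-c_1)/(1+c_1)$. Then

$$p-M_0\operatorname{sgn}(x)p=(1-M_0)(\chi_j-c_1\chi_j^{\rm cl}).$$

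The flag's velocity is $\chi_j-(1-c_1)\chi_j^{\rm op}-c_1\chi_j^{\rm cl}$, so $\chi_j^{\rm op}$ becomes available.

For the ring, take $M_0=\Omega$. By (3.4),

$$p-\Omega\operatorname{Sgn}(x)p=\tfrac{19}3(1,1,1)(\chi_j-\chi_j^{\rm op})+(I-\Omega D^1)c_1(\chi_j^{\rm op}-\chi_j^{\rm cl}).$$

By (3.3) and the independence of the $\pi^l$, all three $\chi_j^l$ become available. Then (3.2) continues the induction. At the end all wall velocities are available, and we take $M_0=0$ for them.

We have obtained (3.1) with a block lower triangular $M$ whose diagonal blocks have norm less than one and whose wall columns vanish. Multiply the units of the $l$th group by $\lambda^l$, for a small fixed $\lambda>0$. This makes the off-diagonal blocks as small as we wish, so that $\|M\|<1$. It preserves (a)–(c), with a new constant $c$. □

## 4. Slow Convergence under Constraint Nondegeneracy.

We first embed an absolute value equation $v=W|v|+q$, with $W\in\mathbb R^{N'\times N'}$ and $\|W\|<1$, in an SDP problem. We use the familiar passage between such equations and complementarity problems [10]. Scalar functions and products of vectors are taken entrywise.

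Let $d=2N'$ and

$$B:=\frac12\begin{bmatrix}W+W^T&W-W^T\\W^T-W&-W-W^T\end{bmatrix},\qquad H:=\Big[\tfrac12(I+B)^{-1}(I-B)\Big]^{1/2}.$$

The matrix $B$ is symmetric, with $B(m,m)=(Wm,-Wm)$ and $B(v,-v)=(W^Tv,W^Tv)$. Thus $\|B\|<1$ and $H\succ0$. Let $\mathcal H:\mathcal S^d\to\mathcal S^d$ act as $H$ on the diagonal and as the identity off the diagonal.

For $X\in\mathcal S^{3d}$, partitioned into $d\times d$ blocks, and a constant $L>0$, consider

$$\begin{array}{ll}\min&L\operatorname{tr}X_{33}-\big\langle\operatorname{Diag}\big((I+B)^{-1}(q,-q)\big),X_{22}\big\rangle\\ \text{s.t.}&X_{11}=LI,\quad X_{12}=0,\quad X_{13}-\mathcal HX_{22}=0,\quad X\succeq0.\end{array}\tag{4.1}$$

Only the cost depends on $q$.

For $v,m\in\mathbb R^{N'}$ and $z\in\mathbb R^d$, put $x_\pm:=\frac12(m\pm v,m\mp v)$ and $\xi:=Hx_+$. Identifying vectors with diagonal matrices, define $Z(v,m,z)$ by

$$X=\begin{bmatrix}LI&0&\xi\\0&x_+&0\\\xi&0&z\end{bmatrix},\qquad S=\begin{bmatrix}z&0&-\xi\\0&x_-&0\\-\xi&0&LI\end{bmatrix},$$

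with the unique $y$ for which the first block row of $C-\mathcal A^*y-S$ vanishes. Set

$$a_\varepsilon:=\sqrt{\varepsilon^2+v^2}-m,\qquad g:=\sqrt{\varepsilon^2+(L-z)^2+4\xi^2}-L-z.$$

**LEMMA 4.1.** *For $q=0$, the point $Z(0,0,0)$ is a nondegenerate KKT point of (4.1) with gap $d$. For any $q$ and $\varepsilon>0$, the Newton point at $(\varepsilon,Z(v,m,z))$ is $(\varepsilon^+,Z(v^+,m^+,z^+))$, where*

$$v^+=Wm^++q,\qquad m^+=\frac{vv^++\varepsilon\varepsilon^+}{\sqrt{\varepsilon^2+v^2}}.\tag{4.2}$$

*If $|z|\le L/2$, then entrywise*

$$|z^+|\le\frac{\varepsilon\varepsilon^++4|\xi\xi^+|+\varepsilon^2+4\xi^2}{L},\qquad|g|\le2|z|+\frac{\varepsilon^2+4\xi^2}{L}.\tag{4.3}$$

*Moreover,*

$$\|E\|^2=\varepsilon^2+\tfrac12\|a_\varepsilon\|^2+\tfrac12\|g\|^2+O(\|v-Wm-q\|^2).\tag{4.4}$$

*Proof.* At $Z(0,0,0)$ we have $\overline X=\operatorname{Diag}(LI,0,0)$ and $\overline S=\operatorname{Diag}(0,0,LI)$. The first block row of $\mathcal A^*y$ determines $y$. A matrix in $\ker\mathcal A$ with zero third block row vanishes, because $\mathcal H$ is injective. This is (1.2).

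At $Z(v,m,z)$ the primal residual is zero. The dual residual is confined to the middle block, where it equals

$$2H^2x_+-x_--(I+B)^{-1}(q,-q)=(I+B)^{-1}(v-Wm-q,\,-v+Wm+q).$$

The matrices $X+S$ and $(X-S)^2$ are diagonal, and the last component of $E$ is $-\frac12\operatorname{Diag}(g,a_\varepsilon,a_\varepsilon,g)$. This gives (4.4).

Linearizing in $(\varepsilon,v,m,z)$ gives (4.2) and, with $R:=g+L+z$,

$$(R+L-z)z^+=\varepsilon\varepsilon^++4\xi\xi^+-L(R-L+z).$$

These equations are uniquely solvable. Since the parametrization is affine, their solution is the Newton point. Finally, if $|z|\le L/2$, then $R+L-z\ge L$ and $0\le R-L+z\le(\varepsilon^2+4\xi^2)/L$. This yields (4.3). □

Algorithm I must start with $\varepsilon=\bar\varepsilon$. The next lemma lets us prescribe a later iterate through the cost alone. By the contraction principle, there are unique $v^c,m^c$ with

$$v^c=Wm^c,\qquad m^c=\sqrt{1+(v^c)^2}.$$

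Put $D^c:=\operatorname{Diag}(v^c/m^c)$ and $Z^0:=Z(\bar\varepsilon v^c,\bar\varepsilon m^c,0)$.

**LEMMA 4.2.** *For a sufficiently large fixed $L$, there is $\psi>0$ with the following property. Let $v^\circ$ range over a bounded set, let $K$ be a large integer, and put*

$$\theta=\theta_K:=\exp(-\tfrac32\psi2^K),\qquad q:=\theta(I-WD^c)v^\circ.$$

*Then iterate $K+1$ of the run from $Z^0$ satisfies*

$$v=\theta v^\circ+O(\theta^{6/5}),\qquad m=\theta D^cv^\circ+O(\theta^{6/5}).$$

*At this and all later iterates, and at all their trial points, $v=Wm+q$, $(v,m)=O(\theta)$ and $(\varepsilon,g)=O(\theta^{6/5})$.*

*Proof.* We claim that, as long as $\varepsilon\ge\theta^{4/5}$, the full step is accepted and

$$e\le2\varepsilon,\qquad|z|\le L/2,\qquad\|(v,m)-\varepsilon(v^c,m^c)\|\le c'\theta\tag{4.5}$$

for a suitable constant $c'$. These inequalities hold initially if $L$ is large and $\theta$ is small.

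Assume (4.5) and $\varepsilon\ge\theta^{4/5}$. Let $D=\operatorname{Diag}(v/\sqrt{\varepsilon^2+v^2})$. Expand $\sqrt{1+(\cdot)^2}$ about $v/\varepsilon$, and use $\varepsilon^+\le4\varepsilon^2$. Then (4.2) gives

$$m^+-\varepsilon^+m^c=D(v^+-\varepsilon^+v^c)+O(\theta^2),\qquad v^+-\varepsilon^+v^c=W(m^+-\varepsilon^+m^c)+q.$$

Both differences have norm at most $\|q\|/(1-\|W\|)+O(\theta^2)$. This determines $c'$ and preserves the last inequality of (4.5).

By (4.3) and (4.4),

$$\|z^+\|\le c''e^2/L,\qquad\|E(w^+)\|\le\varepsilon^++c''e^2/L+O(\theta),$$

where $c''$ depends only on $W$. We also have $e\le2\bar\varepsilon$, $\varepsilon^+\le\vartheta e$ and $e^2\le\max\{1,4\bar\varepsilon^2\}\varepsilon^+/\vartheta$. So, for large $L$ and small $\theta$,

$$|z^+|\le L/2,\qquad \|E(w^+)\|\le\sqrt\vartheta\,e,\qquad\|E(w^+)\|\le\tfrac32\varepsilon^++O(\theta).$$

The second inequality implies (2.1) for $t=1$. The third preserves $e\le2\varepsilon$ if $\varepsilon^+\ge\theta^{4/5}$. This proves the claim. For $q=0$, the same argument applies at every iterate.

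During these steps, $\varepsilon_{i+1}/\varepsilon_i^2$ lies between positive constants. Hence $\psi_i:=2^{-i}\log(1/\varepsilon_i)$ satisfies $|\psi_{i+1}-\psi_i|=O(2^{-i})$. For $q=0$ we have $\varepsilon_i\to0$, so $\psi_i$ has a positive limit $\psi$.

Fix a large $i_0$. The first $i_0$ full steps depend continuously on $q$. For large $K$, induction therefore gives $0.9\psi\le\psi_i\le1.1\psi$, and with it $\varepsilon_i\ge\theta^{4/5}$, for $i_0\le i\le K$. In particular,

$$\theta^{4/5}\le\varepsilon_K\le\theta^{3/5}.$$

At iterate $K$ we thus have $D=D^c+O(\theta^{1/5})$ and $(\varepsilon^+,z^+)=O(\theta^{6/5})$. Now (4.2) gives the stated form of iterate $K+1$.

From then on $e=O(\theta)$. By (4.2), (4.3) and induction, every later Newton point has $(v^+,m^+)=O(\theta)$ and $(\varepsilon^+,z^+)=O(\theta^2)$. Taking convex combinations and using (4.3) completes the proof. □

We now choose $W$. Take $M$ and $u$ from Proposition 3.1, and let $\omega\in\{0,1\}^N$ be the indicator of the walls. Place two further coordinates, the *amplifier* and the *gate*, before the $N$ units, so that $N'=N+2$.

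Fix $\zeta>0$ so small that, with $u_2:=\zeta(u-\omega)/2$,

$$W':=\begin{bmatrix}0&0\\u_2&M\end{bmatrix}\quad\text{satisfies}\quad\|W'\|<1.$$

For a small $s\in\{\delta,\delta^2,\dots\}$ with $s\le1/2$, let

$$W:=\begin{bmatrix}1-s^3&0&0\\s^2&0&0\\s^2u_1&u_2&M\end{bmatrix},\qquad u_1:=\zeta\omega+\big(1-s(1+D^c_{22})\big)u_2.$$

This is not circular, since the first two rows of $W$ determine $D^c_{11}=1-s^3$ and $D^c_{22}$.

For a diagonal sign matrix $D$, let $p(D,a)$ be the solution of $p=W(Dp+a)$. Let $D_0$ have sign $+1$ at the amplifier, $-1$ at the gate and the walls, and the signs of $x^0$ elsewhere. Put

$$v^*:=(s^{-3},-1,-\zeta\omega),\qquad a^*:=(D_0-D^c)v^*,\qquad V:=(1-s)/s.$$

**LEMMA 4.3.** *For every sufficiently small $s$ and all large $\ell$, the following hold.*

(i) *$\|W\|<1$ and $a_1^*=1$. The entries of $a^*$ at the gate and the walls lie between positive constants independent of $s$. Its remaining entries vanish.*

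(ii) *We have*
$$p(D_0,a^*)=(s^{-3}-1,\ 1/s,\ \zeta\omega/s),$$
$$p\big(\operatorname{Sgn}(1,1,x^i),(1-s)a^*\big)=\big((1-s)(s^{-3}-1),\ V,\ V\zeta p^i\big).$$

(iii) *There is $v^\circ=v^*+O(\eta)$, with signs $D_0$ and entries at least a constant times $\eta$ in absolute value, such that the last $N+1$ entries of $v^\circ+s\,p(D_0,(D_0-D^c)v^\circ)$ equal $V\zeta(\eta,x^0)$.*

*Proof.* Fix $\lambda\in(\|W'\|,1)$. Then

$$\|W(x_1,x')\|^2\le\Big((1-s^3)^2+\frac{O(s^4)}{1-\lambda}\Big)x_1^2+\lambda\|x'\|^2,$$

so $\|W\|<1$ for small $s$. Since $s^2m_1^c=O(\sqrt s)$ and $\|W'\|<1$, the last $N+1$ entries of $v^c$ are bounded independently of $s$. The corresponding entries of $D^c$ stay away from $\pm1$, and (i) follows.

For (ii), substitute into $p=W(Dp+a)$, recalling that $M$ annihilates vectors supported on the walls. The two identities reduce to (3.1) and

$$u_1-(1-sa_2^*)u_2=\zeta\omega,\qquad u_1+(1+sa_2^*)u_2=\zeta u.$$

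For (iii), consider the linear map $v\mapsto p(D_0,(D_0-D^c)v)$. It preserves the subspace $\{v_1=0\}$, and its restriction $T$ there has norm at most $2/(1-\lambda)$. By (ii), the vector

$$v^\circ:=v^*+\big(0,\ V\zeta(I+sT)^{-1}(\eta,x^0)\big)$$

has the required image. For small $s$, its signs and sizes follow from Proposition 3.1(a). □

We can now prove the lower bound.

**THEOREM 4.4.** *Fix the parameters of Algorithm I and an integer $k\ge1$. There exist data $(\mathcal A,b,C)$ of order $n=30k+24$, having a nondegenerate KKT point with gap $d=10k+8$, a starting point $Z^0$, and $c>0$ with the following property. For every sufficiently small $\tau>0$, there is $C_\tau=C+O(\sqrt\tau)$ such that the run from $Z^0$ on $(\mathcal A,b,C_\tau)$ has*

$$\operatorname{It}(\tau)\ge c\log^k(1/\tau).$$

*The norms $\|E'(w^i)^{-1}\|$ are bounded independently of $i$ and $\tau$.*

*Proof.* Use (4.1) with the matrix $W$ above, the reference problem being $q=0$. The number $s$ is fixed and small, with one further requirement stated below.

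For large $K$, put $\theta=\theta_K$ and choose the largest $\ell$ with $\eta^2\ge\theta^{1/10}$. Then $\ell$ is at least a constant times $\log(1/\theta)$. Take $v^\circ$ from Lemma 4.3 and $q$ from Lemma 4.2. We show that, from iterate $K+1$ on, the step lengths are

$$s,\ t_0,\ t_1,\ \dots,\ t_{J-1}.\tag{4.6}$$

Divide $v$ and $m$ by $\theta$, keeping their names, and put $a:=|v|-m$. By Lemma 4.2, $(\Delta v,\Delta m)=O(1)$, and $(\varepsilon,g)/\theta=O(\eta^4)$ at all trial points. At an iterate where all $|v_\iota|\ge\eta^2$, equation (4.2) gives

$$\Delta m=\operatorname{Sgn}(v)\Delta v+a+O(\eta^2),\qquad\Delta v=p(\operatorname{Sgn}(v),a)+O(\eta^2).\tag{4.7}$$

Consequently, for $0\le t\le1$, the value of $a$ at the trial point and the scaled merit function are

$$a(t)=(1-t)a+2\operatorname{ov}(v,\Delta v,t)+O(\eta^2),\qquad f(t):=\frac{2\|E(w+t\Delta w)\|^2}{\theta^2}=\|a(t)\|^2+O(\eta^2).\tag{4.8}$$

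*The states along (4.6).* At iterate $K+1$ the signs are $D_0$, and $a=(D_0-D^c)v^\circ+O(\eta^2)$. By Lemma 4.3(iii), a step of length $s$ brings the gate and the units to $V\zeta(\eta,x^0)+O(\eta^2)$. All its overshoots are $O(\eta)$, so afterwards

$$a=(1-s)a^*+O(\eta).\tag{4.9}$$

Since the directions are bounded and $\sum t_i=O(\eta)$, estimate (4.9) holds with one constant for as long as (4.6) is followed. Whenever the signs are $\operatorname{Sgn}(1,1,x^i)$, equations (4.7) and (4.9) show that $\Delta v$ is the second vector of Lemma 4.3(ii), up to $O(\eta)$.

Summing over the steps shows inductively that, before step $t_i$, the units are at $V\zeta x^i+O(\eta^2)$, with a constant independent of $i$. The amplifier and the gate keep increasing. By Proposition 3.1(a), the signs are again as asserted and all $|v_\iota|\ge\eta^2$.

*The prescribed step passes the test.* In the first step, $f(s)=((1-s)^2+o(1))f(0)$, which implies (2.1).

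In step $t_i$, all overshoots are $O(t_i)$. They vanish at the amplifier and the gate, and they are $o(t_i)$ at the walls by Proposition 3.1(b). The other entries of $a$ are $O(\eta)$. Thus (4.8) gives $f(t_i)=(1-2t_i+o(t_i))f(0)$, which implies (2.1).

*Every longer trial step fails.* Let $t\le1$ be at least $1/\delta$ times the prescribed length. There is $c_0>0$, independent of $s$, such that for large $K$ we have $\|a\|\le1/c_0$ and some coordinate $\iota$ satisfies

$$a_\iota\ge c_0,\qquad\operatorname{ov}_\iota(v,\Delta v,t)\ge c_0t/s.$$

In the first step this coordinate is the gate, which is at $-1+O(\eta)$ with velocity $1/s+O(\eta)$. In later steps it is the wall supplied by Proposition 3.1(c).

All entries of $a$ are at least $-O(\eta)$, and all overshoots are $O(t)$. Hence (4.8) yields

$$f(t)-f(0)\ge-\frac{2t}{c_0^2}+\frac{4c_0t}s\Big((1-t)c_0+\frac{c_0t}s\Big)-o(t)\ge t\Big(\frac{4c_0^2}s-\frac2{c_0^2}-o(1)\Big).$$

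We require $s<c_0^4$, which makes this positive. This proves (4.6).

During these $J\ge\ell^k$ steps the residual is at least $\theta/3$, because $a_1\ge1/2-o(1)$. Given $\tau$, take the largest $K$ with $\theta_K>3\tau$. Since $\theta_{K+1}=\theta_K^2$, we have $\theta_K\le\sqrt{3\tau}$. This gives both the iteration bound and the size of the perturbation. The last assertion is Lemma 2.2(ii). □

**REMARK 4.5.** The perturbed problems may themselves be taken strictly complementary. The proof tolerates any change of $v^\circ$ by $O(\eta^2)$, and the solution of $v=W|v|+q$ depends homeomorphically on $q$. So we may arrange that it has no zero entry. The KKT point $Z(v,|v|,\xi^2/L)$ then has $X+S\succ0$.

## 5. An Upper Bound in Terms of the Complementarity Gap.

We work in the setting of Lemma 2.2. Let $t_i$ now denote the step lengths of a run, and call $T_i:=t_0+\dots+t_{i-1}$ the *time* of iterate $i$. A *stage* consists of the iterates with $\hat e/2<e_i\le\hat e$, where $\hat e$ is an integer power of 2. By (2.1), the times in a stage differ by $O(1)$.

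Within a stage, let $\rho_1(i)\le\dots\le\rho_n(i)$ be the eigenvalues of $\Psi(\varepsilon_i,X^i-S^i)/\hat e$. Given $\Gamma>1$ and $0\le j\le d$, a *$j$-block* is a set of consecutive iterates of one stage such that, for some $0<h\le1/\Gamma$, their times differ by at most $h$ and $\rho_{j+1}\ge\Gamma h$ at each of them.

The next lemma says that the method cannot linger where $j$ eigenvalues are small while taking short steps.

**LEMMA 5.1.** *For sufficiently large $\Gamma$ and data within $1/\Gamma$ of $(b,C)$, every $j$-block with at least two iterates has $j\ge1$ and satisfies*

$$\rho_j(i')+\rho_j(i'')\ge(T_{i''}-T_{i'})/\Gamma\quad\text{for all }i'<i''\text{ in the block}.\tag{5.1}$$

*Proof.* Otherwise take counterexamples with $\Gamma\to\infty$ and $j$ fixed. The first iterate $i_0$ of the block has $t_{i_0}\le h$, so the trial length $t=t_{i_0}/\delta\to0$ was rejected.

It suffices to show that $E'(\cdot)\Delta w^{i_0}$ varies by $o(\hat e)$ on this trial segment. The trial residual is then at most $(1-(1-\vartheta)t+o(t))e_{i_0}$, so (2.1) holds, a contradiction.

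If $j\ge1$, let $i',i''$ violate (5.1). If $j=0$, put $i'=i_0$. Work in an eigenbasis of $A':=X^{i'}-S^{i'}$, with $\lambda_a,r_a$ as in (2.3). Let $\mathcal I$ index the $j$ smallest $r_a$. The subscript "in" refers to entries in $\mathcal I\times\mathcal I$, and "out" to all other entries.

All iterates of the block and all points of the trial segment lie within $O(h\hat e)$ of $w^{i'}$. For out entries, $r_a+r_b\ge\Gamma h\hat e$. By (2.2), the out entries of $\Psi'$ applied to a bounded direction therefore vary by $O(1/\Gamma)$ among these points. This settles $j=0$.

Let $j\ge1$. Then $\varepsilon=O(h\hat e)$ at all these points, so $\Delta\varepsilon_i=o(\hat e)$. By Lemma 2.2(i), the iterates tend to $(0,\overline Z)$.

Put $\Theta_{ab}:=(\lambda_a+\lambda_b)/(r_a+r_b)$. At each of the points above, $\mathcal J:=\Psi'(\cdot)(0,\cdot)$ satisfies, for bounded $U$,

$$(\mathcal JU)_{\rm out}=(\Theta\circ U)_{\rm out}+o(1),\qquad\|(\mathcal JU)_{\rm in}\|\le\|U_{\rm in}\|+o(1),\tag{5.2}$$

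where $\circ$ is the Hadamard product. The second estimate follows from the first because $\mathcal J$ is a self-adjoint contraction.

Let $U^i:=(\Delta X^i-\Delta S^i)/\hat e$ and $Y^i:=\mathcal J_iU^i$. Put $T:=T_{i''}-T_{i'}$, and let $\mathbb E$ denote the average over $i'\le i<i''$ with weights $t_i/T$. We first show that

$$\mathbb EU_{\rm in}=o(1).\tag{5.3}$$

We have $A'':=X^{i''}-S^{i''}=A'+\hat eT\,\mathbb EU$. Let the $j$ columns of $Q$ be orthonormal eigenvectors of $A''$ for its eigenvalues of smallest modulus. Since (5.1) fails, $A''Q=o(\hat eT)$, and $\lambda_a=o(\hat eT)$ for $a\in\mathcal I$.

Thus $A'Q=O(\hat eT)$, so the rows of $Q$ outside $\mathcal I$ are $O(1/\Gamma)$. The rows in $\mathcal I$ form an asymptotically orthogonal matrix $Q_{\mathcal I}$. The corresponding rows of $A''Q$ give $(\mathbb EU_{\rm in})Q_{\mathcal I}=o(1)$, proving (5.3).

Let $\widetilde X,\widetilde y,\widetilde S,\widetilde U,\widetilde Y$ be the deviations of $\Delta X/\hat e,\Delta y/\hat e,\Delta S/\hat e,U,Y$ from their averages. Since $E$ varies by $o(\hat e)$ in the block, the Newton equations give

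$$\mathcal A\widetilde X=o(1),\qquad\mathcal A^*\widetilde y+\widetilde S=o(1),\qquad\widetilde X+\widetilde S=\widetilde Y+o(1),\qquad\widetilde X-\widetilde S=\widetilde U.\tag{5.4}$$

Hence $\langle\widetilde X,\widetilde S\rangle=o(1)$, that is, $\|\widetilde Y\|^2=\|\widetilde U\|^2+o(1)$. On the other hand, (5.2) and (5.3) imply

$$\mathbb E\|\widetilde Y_{\rm in}\|^2\le\mathbb E\|U_{\rm in}\|^2+o(1)=\mathbb E\|\widetilde U_{\rm in}\|^2+o(1).$$

Subtracting, and using $|\Theta_{ab}|\le1$, we obtain

$$\mathbb E\sum_{\rm out}(1-\Theta_{ab}^2)\widetilde U_{ab}^2=o(1).\tag{5.5}$$

Along a subsequence, the basis converges to an eigenbasis of $\overline X-\overline S$. Let $\alpha,\beta,\gamma$ index its positive, zero and negative eigenvalues, so that $\mathcal I\subseteq\beta$. The entries of $\Theta$ tend to $1$ on $\alpha\times(\alpha\cup\beta)$ and to $-1$ on $\gamma\times(\beta\cup\gamma)$. On $\alpha\times\gamma$ they stay away from $\pm1$.

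By (5.2), (5.4) and (5.5), the $\alpha$ rows of $\widetilde S$ and the $\gamma$ rows of $\widetilde X$ tend to zero in mean square. Nondegeneracy (1.2), together with (5.4), now gives $\mathbb E(\|\widetilde X\|^2+\|\widetilde S\|^2)=o(1)$. In view of (5.3), some iterate $i$ of the block has $U^i_{\rm in}=o(1)$.

By (5.2), $E'(\cdot)\Delta w^i$ varies by $o(\hat e)$ over the block and the trial segment. In particular, $\Delta w^i$ solves the Newton equation at $i_0$ up to $o(\hat e)$. Lemma 2.2(ii) gives $\Delta w^{i_0}=\Delta w^i+o(\hat e)$, and the required estimate follows. □

Short steps can occur at only a bounded number of residual scales.

**LEMMA 5.2.** *For sufficiently large $\Gamma$, suppose that $e\le1/\Gamma$ and that $X^*+S^*$ has no eigenvalue in $[e/\Gamma,\Gamma e]$. Then the full step is accepted and $\|E(w^+)\|\le e/2$. If $d=0$, then $\|E(w^+)\|=O(e^2)$ uniformly.*

*Proof.* Put $A=X-S$, $A^*=X^*-S^*$, $\Psi^*=X^*+S^*=\Psi(0,A^*)$ and $R:=\Psi^*-\Psi'(\varepsilon,A)(0,A^*)$. Then
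$$E(w)+E'(w)(w^*-w)=(0,0,0,R/2),$$
so $\|E(w^+)\|=O(\|R\|+e^2)$. By (2.2) and Lemma 2.2(ii),

$$\Psi R+R\Psi=\varepsilon^2I+(A-A^*)^2-(\Psi-\Psi^*)^2=O(e^2).\tag{5.6}$$

This proves the claim for $d=0$.

In general, use an eigenbasis of $A$. By Weyl's inequality, each $r_a$ is either $O(e)$ or at least $\Gamma e/2$. Call $a$ small in the first case. If $a$ or $b$ is not small, (5.6) gives $R_{ab}=O(e/\Gamma)$.

A basis vector $x$ with small index has $\|A^*x\|=O(e)$, and therefore

$$x^T\Psi^*x\le e/\Gamma+\|A^*x\|^2/(\Gamma e)=O(e/\Gamma).$$

Since $-\Psi^*\preceq A^*\preceq\Psi^*$, both matrices are $O(e/\Gamma)$ on the block of small indices. So is $R$, by (2.3). Thus $\|E(w^+)\|=O(e/\Gamma)$, which suffices. □

**THEOREM 5.3.** *Let $(\mathcal A,b,C)$ have a nondegenerate KKT point with gap $d$. Fix the parameters of Algorithm I and a bounded set of starting points. Uniformly over these starting points and all $(b',C')$ in some neighborhood of $(b,C)$, as $\tau\downarrow0$,*

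$$\operatorname{It}(\tau)=\begin{cases}O(\log\log(1/\tau)),&d=0,\\O(\log^d(1/\tau)),&d\ge1.\end{cases}$$

*Proof.* Fix $\Gamma$ as in Lemmas 5.1 and 5.2, and consider only iterates with $e_i>\tau$. Since $\varepsilon_i\ge\vartheta\min\{1,e_i^2\}$, they satisfy $\rho_1(i)\ge c\tau$. Let $N_j$ be the supremum of the sizes of $j$-blocks of such iterates. Lemma 5.1 gives $N_0\le1$.

In a $j$-block with $j\ge1$, let $i_*$ minimize $\rho_j$. After decreasing $c$, inequality (5.1) gives

$$\rho_j(i)\ge c\max\{\tau,|T_i-T_{i_*}|\}.$$

Split the block into the part where $|T_i-T_{i_*}|\le\tau$ and $O(\log(1/\tau))$ parts in which this distance varies by a factor of at most two. By the displayed inequality, each part splits into $O(1)$ $(j-1)$-blocks. Thus $N_j=O(\log(1/\tau))N_{j-1}$, and $N_d=O(\log^d(1/\tau))$.

By Lemma 2.2, $\rho_{d+1}$ is bounded away from zero. A stage lasts for time $O(1)$, so it splits into $O(1)$ $d$-blocks and has $O(\log^d(1/\tau))$ iterates.

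Only $O(1)$ stages contain an iterate violating the hypotheses of Lemma 5.2. Each of the other $O(\log(1/\tau))$ stages has at most one iterate. This proves the case $d\ge1$.

If $d=0$, any fixed residual is reached in $O(1)$ iterations, and Lemma 5.2 then gives uniform quadratic convergence. □

## 6. Conclusions.

Under primal and dual constraint nondegeneracy, the squared smoothing Newton method converges quadratically on each problem, but without strict complementarity its convergence need not be uniformly linear on nearby problems. Among problems with complementarity gap at most $d$, where $d\ge18$, the worst exponent of $\log(1/\tau)$ in the locally uniform iteration count lies between $\lfloor(d-8)/10\rfloor$ and $d$.

We have not determined the exact exponent, or the smallest gap at which uniform linear convergence fails. The lower bound concerns Algorithm I in exact arithmetic, and it uses both the backtracking rule and the squared update of $\varepsilon$. Whether it extends to other smoothing methods, such as that of [9], remains open.
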